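\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\hx}{\widehat x}
\newcommand{\hy}{\widehat y}
\newcommand{\hu}{\widehat u}
\newcommand{\hY}{\widehat Y}
\newcommand{\gap}{\mathcal{G}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\Data}{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}

\title{Primal-dual methods, noisy data, and the limits of\\ partial subregularity}
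\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subregularity yields the linear convergence of primal-dual methods, and noise in the data is expected to remove the degenerate cases. We show that this explanation of fast convergence cannot be made quantitative. We construct a ball of $n$-pixel images, of radius $n^{-O(1)}$, on which isotropic total variation denoising is strongly subregular, but the dual solution depends chaotically on the image. Under Gaussian noise of level $n^{-O(1)}$, the Primal-Dual Proximal Splitting and its accelerated variant then follow their worst-case rates $1/N$ and $1/N^2$, up to factors polynomial in $n$, for exponentially many iterations. Their smoothed complexity is therefore exponential. The lower bound holds for every method whose output is Lipschitz in the data. We obtain a similar obstruction for the Lasso under noise of constant amplitude. Partial subregularity offers no remedy: for the denoised image alone, no error bound of exponent above $1/2$ holds with polynomial constants.
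\end{abstract}

\section{Introduction}
\label{sec:intro}

How long does one have to wait for linear convergence? Consider, for data $b$, the problem
\begin{equation}
    \label{eq:saddle}
    \min_{x \in X}\max_{y \in Y}~ \frac12\norm{x-b}^2+\iprod{Kx}{y}-F^*(y)
\end{equation}
in Euclidean spaces $X$ and $Y$. It includes total variation denoising \cite{rof}, with $x$ the image, and the Lasso, with $y$ the coefficient vector. Write its optimality conditions as $0\in H_b(\hu)$ for $\hu=(\hx,\hy)$. Without further assumptions, the primal-dual proximal splitting (PDPS) of Chambolle and Pock reduces an ergodic gap at the rate $O(1/N)$, or $O(1/N^2)$ with acceleration \cite{cp11,cp16}. It converges linearly under metric subregularity,
\[
    \dist(u,H_b^{-1}(0))\le \Lambda\dist(0,H_b(u)) \quad (u\in\mathcal U).
\]
Valkonen \cite{valkonen} introduced \emph{partial} subregularity and partial strong submonotonicity, which ask for regularity on a subspace only. He used the latter to prove linear convergence for the Lasso and for denoising under strict complementarity conditions.

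Such results say nothing about the size of $\Lambda$ or of $\mathcal U$. There is, however, reason for optimism: strict complementarity is typically a generic property \cite{dil}, and in both applications $b$ contains noise. The question then belongs to smoothed analysis \cite{st}. If $b$ is an arbitrary bounded image of $n$ pixels, plus Gaussian noise of level $\delta$, is the accuracy $\varepsilon$ usually reached in
\begin{equation}
    \label{eq:hope}
    \operatorname{poly}\bigl(n,\delta^{-1},\log\varepsilon^{-1}\bigr)
\end{equation}
iterations? If not, does the noise at least improve the exponent of $\varepsilon$? We answer both questions in the negative. Our \textbf{main contributions} are:
\begin{itemize}[label={--},nosep]
    \item In Section \ref{sec:stability} we show that preconditioned proximal point methods cannot follow a solution that oscillates rapidly with the data. We apply this to the Lasso.
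    \item In Section \ref{sec:tv} we construct a ball of images on which the standard isotropic denoising model iterates the tent map. The dual solution records the itinerary.
    \item In Section \ref{sec:rates} we prove our main result, Theorem \ref{thm:main}: under noise of level $n^{-O(1)}$, any $L$-Lipschitz method with $L\le 2^{cn}$ leaves, with high probability, a dual error $n^{-O(1)}$ and a gap $n^{-O(1)}L^{-2}$. For the PDPS this matches the worst-case upper bounds.
    \item In Section \ref{sec:partial} we show that also the modulus of \emph{partial} subregularity is exponential. The best exponent of a partial error bound with polynomial constants is the one that follows from partial strong monotonicity alone.
\end{itemize}
Notation is collected in Section \ref{sec:notation}.

The local theory of primal-dual methods is by now extensive. It rests on error bounds \cite{zhouso}, partial smoothness \cite{lfp}, or active set identification \cite{diaz}. For semidefinite programs, Jiang \cite{jiang} shows subregularity to be equivalent to uniform local linear convergence, and exhibits a degenerate instance with sublinear rates. Our instances are not degenerate in this sense: the PDPS converges linearly on every one of them.

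Polynomial bounds are known when the \emph{matrix} is perturbed, for instance for first-order methods on matrix games \cite{as} and for the Lasso path \cite{lisinger}. They are also known for totally unimodular linear programs \cite{hinder}. In imaging, $K$ is a fixed finite difference operator, and only $b$ is noisy. On the side of lower bounds, the classical constructions need a dimension proportional to $N$ \cite{ouyangxu}, while those for oblivious methods use ill-conditioned quadratics \cite{arjevani}. We need only $O(\log N)$ pixels, and have no freedom in choosing $K$. Kyng and Zhang \cite{kz} have shown that the linear systems associated with isotropic total variation on general graphs are as hard as arbitrary ones. That result concerns the worst case.

Two of our ingredients have precedents. Convex programs that fold an interval repeatedly appear in optimal growth theory \cite{ny}, in polyhedral approximations of the disc \cite{btn}, in polynomial lower bounds for the smoothed simplex method \cite{hlz}, and behind exponentially long regularisation paths \cite{gjm,my}. Our weights $4^{-j}$ are those of the tent map expansion of the parabola used in \cite{yarotsky}. That stability limits what an algorithm can do is also a familiar principle \cite{cjy,gamarnik}. What is new here is a folding that is produced by the data alone, in a fixed model, and that survives the perturbation of every pixel.

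\section{Notation}
\label{sec:notation}

Norms are Euclidean unless indicated otherwise, and $\norm{u}_M^2:=\iprod{Mu}{u}$. The letters $C$ and $c$ stand for positive constants that may change from line to line. They never depend on the size parameter $k$ of our constructions. In statements about algorithms they may depend on the step length parameters. We always take $k$ sufficiently large, and $o(\cdot)$ refers to $k\to\infty$, uniformly in all other variables.

The function $F^*$ in \eqref{eq:saddle} will be either the $1$-norm or the indicator of a product of balls, and we will have $\norm{K}^2\le8$. With $u=(x,y)$, we set
\[
    H_b(u):=\begin{pmatrix} x-b+K^*y\\ \partial F^*(y)-Kx\end{pmatrix}.
\]
Then $H_b^{-1}(0)=\{\hx(b)\}\times\hY(b)$, where $\hY(b)$ is the set of minimisers of $\frac12\norm{K^*y-b}^2+F^*(y)$. We write $\gap_b(y)$ for the excess of this function over its minimum. It bounds from below the duality gap at $(x,y)$ for every $x$. Finally, we let
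\[
    \pi(b):=b-\hx(b)=K^*\hy \quad (\hy\in\hY(b)).
\]
Both $\hx$ and $\pi$ are proximal maps, hence firmly non-expansive. When comparing two sets of data $b$ and $b'$, we denote by $\Delta b$, $\Delta\pi$, etc., the differences of the corresponding quantities.

\section{Stability and preconditioned proximal point methods}
\label{sec:stability}

We consider methods of the form
\begin{equation}
    \label{eq:pp}
    \tag{PP}
    0\in H_b(u^{i+1})+M_{i+1}(u^{i+1}-u^i),
\end{equation}
with preconditioners that do not depend on $b$. The initial iterate may be any $C$-Lipschitz function of $b$, such as a constant or $(b,0)$. By \cite{heyuan}, the PDPS corresponds to
\begin{equation}
    \label{eq:pdps}
    M_{i+1}=\begin{pmatrix}\tau_i^{-1}I&-K^*\\-\omega_iK&\sigma_{i+1}^{-1}I\end{pmatrix},
    \quad
    \omega_i=\frac{1}{\sqrt{1+2\gamma\tau_i}},
    \quad
    \tau_{i+1}=\omega_i\tau_i,
    \quad
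    \sigma_{i+1}=\frac{\sigma_i}{\omega_i}.
\end{equation}
We take $8\tau_0\sigma_0<1$. The basic method has $\gamma=0$, and the accelerated one $\gamma\in(0,1)$.

\subsection{Dependence of the iterates on the data}

The next lemma applies the testing argument of \cite{testing,valkonen} to the difference of two runs.

\begin{lemma}
    \label{lemma:lipschitz}
    Let $N\ge1$.
    \begin{enumerate}[label=(\roman*),nosep]
        \item If $M_{i+1}\equiv M$ is self-adjoint, $0\le M\le CI$, and $M+\diag(I,0)\ge cI$, then $b\mapsto y^N$ is $C\sqrt N$-Lipschitz.
        \item For the accelerated PDPS, $b\mapsto y^N$ is $CN$-Lipschitz.
    \end{enumerate}
    The same bounds hold for any fixed convex combination of $y^1,\ldots,y^N$.
\end{lemma}

\begin{proof}
    Subtract \eqref{eq:pp} for $b$ and $b'$, and take the inner product with $\Delta u^{i+1}$. In case (i), the monotonicity of $\partial F^*$ gives
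    \[
        \tfrac12\norm{\Delta u^i}_M^2-\tfrac12\norm{\Delta u^{i+1}}_M^2
        \ge \norm{\Delta x^{i+1}}^2-\iprod{\Delta b}{\Delta x^{i+1}}
        \ge \tfrac12\norm{\Delta x^{i+1}}^2-\tfrac12\norm{\Delta b}^2.
    \]
    Hence $\norm{\Delta u^N}_M^2+\norm{\Delta x^N}^2\le (N+C)\norm{\Delta b}^2$.

    In case (ii), we first multiply by $\diag(\sigma_iI,\sigma_{i+1}I)$. This turns $M_{i+1}$ into
    \[
        Q_i:=\begin{pmatrix}\sigma_i\tau_i^{-1}I&-\sigma_iK^*\\-\sigma_iK&I\end{pmatrix}
        \ge(1-8\tau_0\sigma_0)\diag(0,I).
    \]
    We obtain
    \[
        \tfrac12\norm{\Delta u^i}_{Q_i}^2-\tfrac12\norm{\Delta u^{i+1}}_{Q_i}^2
        \ge \gamma\sigma_i\norm{\Delta x^{i+1}}^2-\frac{\sigma_i\norm{\Delta b}^2}{4(1-\gamma)}
        +(\sigma_i-\sigma_{i+1})\iprod{K\Delta x^{i+1}}{\Delta y^{i+1}}.
    \]
    Since $\sigma_{i+1}/\tau_{i+1}=\sigma_i/\tau_i+2\gamma\sigma_i$, this says that
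    $\norm{\Delta u^{i+1}}_{Q_{i+1}}^2\le\norm{\Delta u^i}_{Q_i}^2+C\sigma_i\norm{\Delta b}^2$.
    It remains to sum, using $\sigma_{i+1}\le\sigma_i+\gamma\tau_0\sigma_0$.
\end{proof}

Case (i) covers the basic PDPS with either order of the updates. It also covers the ADMM, which arises by replacing $\tau_0^{-1}I$ with $\sigma_0K^*K$; compare \cite{cp11}.

\subsection{An oscillation criterion}

We now give conditions under which no Lipschitz map is close to $\hY$, except on a small set of data.

\begin{lemma}
    \label{lemma:criterion}
    Let $\Data\subset X$ be compact and convex, $d\in X$ a unit vector, and $\Pi$ an orthogonal projection of $Y$. Let the chords of $\Data$ parallel to $d$ have length at most $T$. Suppose that for some $A,C_0,\ell,\epsilon>0$, and all $b$ and $b'=b+\lambda d$ in $\Data$ with $\lambda>0$:
    \begin{enumerate}[label=(\Alph*),nosep]
        \item $\iprod{d}{\pi(b')-\pi(b)}\le A$.
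        \item If $\norm{\Pi(y-y')}\le3\epsilon$ for some $y\in\hY(b)$ and $y'\in\hY(b')$, then $\lambda\le C_0\norm{\Delta\pi}+\ell$.
    \end{enumerate}
    Then there is a set $E\subset\Data$, depending only on $\pi$, $\Data$, $d$, and $C_0$, that meets each such chord in length at most $4C_0^2A$, and has the following property. For any $L$-Lipschitz $\Alg:X\to Y$, the set
    \begin{equation}
        \label{eq:good}
        \{b\in\Data\setminus E \mid \dist(\Pi\Alg(b),\Pi\hY(b))\le\epsilon\}
    \end{equation}
    meets each such chord in length at most $2\ell(1+TL/\epsilon)$.
\end{lemma}

\begin{proof}
    Let $E$ consist of those $b$ for which $4C_0^2\iprod{d}{\pi(b+\lambda d)-\pi(b)}>\lambda$ for some $\lambda>0$ with $b+\lambda d\in\Data$. Along a chord, $\iprod{d}{\pi}$ is continuous and non-decreasing. By the rising sun lemma, each component of $E$ on the chord has length at most $4C_0^2$ times the increase of $\iprod{d}{\pi}$ over it. With (A), this gives the first claim.

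    Divide the chord into at most $1+TL/\epsilon$ intervals of length at most $\epsilon/L$. Let $b$ and $b'=b+\lambda d$, $\lambda>0$, lie in the same interval and in \eqref{eq:good}. Then (B) applies. Since $b\notin E$, firm non-expansivity gives $\norm{\Delta\pi}^2\le\lambda\iprod{d}{\pi(b')-\pi(b)}\le\lambda^2/(4C_0^2)$. Thus $\lambda\le2\ell$, so each interval contributes at most $2\ell$.
\end{proof}

\subsection{Example: the Lasso}

For the Lasso we may choose $K$, so the mechanism is easy to see. Let $X=\R^{2k+2}$ have the coordinates $\xi=(S_j,m_j)_{j=0}^k$. For a small $\kappa>0$, let $K\xi\in\R^{3k}$ have the components
\begin{equation}
    \label{eq:lasso-k}
    m_j\pm\kappa(2m_{j-1}-S_{j-1})
    \quad\text{and}\quad
    \frac{S_j-\kappa S_{j-1}}{2-2\kappa}
    \qquad (j=1,\ldots,k).
\end{equation}
They all equal one at $\xi^\circ:=(2,1)_{j=0}^k$. Let $\beta^0$ have the coordinates $(1,\frac12)$ for $j=0$, and $(-1,-1)$ for $j\ge1$.

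\begin{example}[Lasso]
    \label{ex:lasso}
    Consider $\min_y\frac12\norm{K^*y-b}^2+\norm{y}_1$, with $b$ uniformly distributed in the cube $\Data$ of half-width $1/10$ around $\xi^\circ-\beta^0$. If $\kappa$ is below an absolute constant, then for every $L$-Lipschitz $\Alg$,
    \[
        \mathbb P\bigl[\dist(\Alg(b),\hY(b))\le\tfrac1{10}\bigr]\le C\kappa+C(1+L)2^{-k},
    \]
    with $C$ independent of $\kappa$. Thus, for a fixed small $\kappa$ and any $N\le c4^k$, the $N$th iterate of the PDPS has an error above $1/10$ with probability at least $0.99$.
\end{example}

\begin{proof}[Verification]
    Write $b=\xi^\circ-\beta$, and let $\xi$ be the projection of $\beta$ onto the cone $\{K\xi\ge0\}$. Then $\xi-\beta=K^*y$ for a multiplier $y\ge0$ complementary to $K\xi$. Take any such $y$. Let $\mu_j$ be the sum of its first two components with index $j$, let $\nu_j$ be the third divided by $2-2\kappa$, and put $\mu_0=\nu_0=0$. With $Z:=\max_j\max\{\mu_j,\nu_j\}$,
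    \begin{equation}
        \label{eq:lasso-oc}
        m_j-\beta_j^m=\mu_j+O(\kappa Z)
        \quad\text{and}\quad
        S_j-\beta_j^S=\nu_j+O(\kappa Z).
    \end{equation}
    If $\mu_j>0$, then $m_j=O(\kappa\norm{\xi}_\infty)$ by complementarity. Otherwise $m_j=\beta_j^m+O(\kappa Z)$. The same applies to $S_j$. Hence $\norm{\xi}_\infty\le2+C\kappa(\norm{\xi}_\infty+Z)$, while $Z\le\norm{\xi}_\infty+2+C\kappa Z$. For small $\kappa$, both are therefore bounded by $C$.

    For $j\ge1$ we have $m_j\ge0$ and $S_j\ge-C\kappa$, so \eqref{eq:lasso-oc} gives $\mu_j,\nu_j\ge0.8$. By complementarity, $S_j=\kappa S_{j-1}$ and $m_j=\kappa|2m_{j-1}-S_{j-1}|$. In other words, $t_j:=m_j/S_j\in[0,1]$ satisfies
    \[
        t_j=|2t_{j-1}-1|.
    \]
    In particular $0\le K\xi<2$. It follows that $\hx(b)=\xi^\circ-\xi$, that $\pi(b)=\xi-\beta$, and that $\hY(b)$ is the set of multipliers.

    We use Lemma \ref{lemma:criterion} with $\Pi=I$, $\epsilon=1/10$, and $-d$ the coordinate vector of $m_0$. By \eqref{eq:lasso-oc} for $j=0$, condition (A) holds with $A=C\kappa$. In (B), for each $j$, one of the first two multipliers is positive in both $y$ and $y'$. The two orbits thus always use the same branch of the tent map, so $|\Delta t_0|\le2^{-k}$. As $|\Delta m_0|\ge\lambda-\norm{\Delta\pi}$ and $|\Delta S_0|\le\norm{\Delta\pi}$, we obtain (B) with $C_0=C$ and $\ell=C2^{-k}$. Fubini's theorem finishes the proof.
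\end{proof}

\section{Total variation denoising}
\label{sec:tv}

For denoising, $K$ is given, so the constraints \eqref{eq:lasso-k} have to be produced by the image. Their coefficients are then perturbed by the noise. They also depend on the solution itself, and this feedback could in principle cancel the expansion of the tent map. We will show that it does not.

\subsection{Images as flows}

We take a grid of $4\times(5k+2)$ pixels $p=(l,r)$. The columns $l=0,\ldots,5k+1$ are numbered from right to left, and the rows $r=1,\ldots,4$ from bottom to top. We set
\[
    (Kx)_{l,r}=(v_{l,r},h_{l,r}):=(x_{l-1,r}-x_{l,r},\;x_{l,r}-x_{l,r+1}),
\]
omitting a component when the neighbour does not exist. Up to the immaterial sign of $h$, this is the usual forward difference gradient with Neumann boundary conditions. An element of $Y$ has one coordinate for each edge of the grid. With $F^*$ the indicator of $B:=\{y\mid \norm{y_p}\le1\text{ for all }p\}$, problem \eqref{eq:saddle} is
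\[
    \min_x~\frac12\norm{x-b}^2+\TV(x),
    \qquad
    \TV(x):=\sum_p\norm{(Kx)_p}.
\]

We call a pixel \emph{inner} if $l\ge1$ and $r\le3$. A field $(v,h)\in Y$ is of the form $Kx$ if and only if
\begin{equation}
    \label{eq:conservation}
    v_{l,r}+h_{l,r}=v_{l,r+1}+h_{l-1,r}
\end{equation}
at all inner pixels. We read this as the conservation of a signed mass: a pixel receives an \emph{inflow} from above and from the right, and sends $v$ downwards and $h$ to the left. For $\psi$ defined on the inner pixels and extended by zero, let
\[
    (D\psi)_{l,r}:=(\psi_{l,r}-\psi_{l,r-1},\;\psi_{l,r}-\psi_{l+1,r}),
\]
omitting the same components as in $Kx$. Summation by parts and \eqref{eq:conservation} show that $K^*D=0$.

\subsection{The test image}

We fix the parameters
\begin{equation}
    \label{eq:parameters}
    \kappa:=k^{-4},\quad \eta:=k^{-9},\quad R:=k^{-10},\quad \delta:=k^{-11},\quad \varrho:=1+k^{-1},\quad \eta_j:=(k+1-j)\eta.
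\end{equation}
For $j=1,\ldots,k$, \emph{block} $j$ consists of the fifteen inner pixels in the columns $5j-3,\ldots,5j+1$. Its \emph{source} is the pixel $(5j-3,4)$. We write the masses that enter its first column in rows $3$, $2$, and $1$ as
\[
    m,\qquad 2S,\qquad w-2S.
\]
Here $m$ includes the output of the source. We denote by $S_j$ and $t_j$ the values of $S$ and $w/S$ for block $j$, and define $S_{k+1}$ and $t_{k+1}$ likewise from the masses that leave block $k$. Put
\[
    a_\pm:=m-S\pm w,\qquad S':=\varrho S/4,\qquad w':=(2m-3S)/4.
\]
The following table prescribes $(v,h)$ in a block. The block's columns are listed in the order in which the mass traverses them.
\begin{equation}
    \label{eq:table}
    \renewcommand{\arraystretch}{1.25}
    \begin{array}{c|l|l|l}
        \text{column}&\text{row }3&\text{row }2&\text{row }1\\\hline
        1& m\,(2,-1)&(S+m)\,(1,1)&a_+\,(0,1)\\
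        2& m\,(0,-1)&(S+m)\,(3,-2)&(a_++3S+3m)\,(0,1)\\
        3& m\,(-8,7)&(S+5m)\,(-1,-1)&a_-\,(-1,0)\\
        4& m\,(11,-4)&(2m-\frac13S)\,(1,2)&(\frac12m-\frac1{12}S)\,(3,1)\\
        5& m\,(-4,0)&S\,(-\frac23-\frac\varrho2,\frac\varrho2)&(2S'-w')\,(0,-1)
    \end{array}
\end{equation}
Direct substitution verifies \eqref{eq:conservation} for all $(S,w,m)$, provided the other top pixels emit nothing. The masses that leave to the left are $0$, $2S'$, and $w'-2S'$.

Each entry is a scalar \emph{amplitude} times a fixed vector whose components have a non-zero sum. We call the two pixels with amplitudes $a_\pm$ the \emph{gates}. The least $m$ with $a_\pm\ge0$ is $S+|w|$. With this choice and $|w|\le S$, all other amplitudes are at least $S/4$, and
\[
    w'/S'=(2|w/S|-1)/\varrho.
\]
So a block applies a slightly contracted tent map. We call all inner pixels other than the gates \emph{heavy}, and the pixels $(0,r)$, $r\le3$, the \emph{inputs}.

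Define $g\in Y$ as follows. In the blocks, $g_p$ is the vector from \eqref{eq:table}, normalised to unit length. In the top row, $g_p=1$ at the sources and $g_p=0$ elsewhere. For $r\le3$,
\[
    g_{0,r}:=(-1)^r
    \quad\text{and}\quad
    g_{1,r}:=(-1)^r(\sqrt{1-\kappa^2},\kappa).
\]
Let $e^0\in Y$ equal $-\eta_j$ at the source of block $j$, and vanish elsewhere. This puts a price on $m$. Let $x^0$ vanish except for $(x^0_{0,1},x^0_{0,2},x^0_{0,3})=(-2\eta,2\eta,-\eta)$. Our test image and its neighbourhood are
\begin{equation}
    \label{eq:b0}
    b^0:=x^0+K^*(g+e^0)
    \quad\text{and}\quad
    \Data:=\{b\mid\norm{b-b^0}\le R\}.
\end{equation}
Note that $\norm{b^0}_\infty\le5$.

\subsection{The structure of solutions}

We first solve the optimality conditions away from the inputs.

\begin{lemma}
    \label{lemma:construction}
    Let $\norm{e-e^0}_\infty\le C\sqrt k R$, and prescribe values on column $0$ within $3R$ of those of $x^0$. Then there exist $x\in X$ with these values, and $y\in Y$ with $K^*y=K^*(g+e)$, such that:
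    \begin{enumerate}[label=(\roman*),nosep]
        \item $\norm{y-g}_\infty\le Ck\eta$. Except at the inputs, $\norm{y_p}\le1$ and $\iprod{y_p}{(Kx)_p}=\norm{(Kx)_p}$.
        \item At heavy pixels, $\norm{(Kx)_p}\ge c\eta$ in column $1$, and $\norm{(Kx)_p}\ge c\kappa\eta4^{-j}$ in block $j$. Moreover $|t_j|\le1$ for all $j$.
        \item In each block, the slacks $1-\norm{y_p}$ of the two gates sum to at least $\eta/2$.
        \item No other image with the prescribed values satisfies the equalities in (i) for this $y$.
    \end{enumerate}
    If $e=e^0$ and the prescribed values are those of $x^0$, then $\norm{x-x^0}\le C\kappa k\eta$, and $|y_p-g_p|\le C\kappa k\eta$ at the inputs.
\end{lemma}

\begin{proof}
    We construct $y$ from left to right, given a guess $s\in[0,1]^k$ of the itinerary. We then construct $x$ from right to left, and finally make the guess consistent.

    \emph{The dual variable.}
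    We look for $y=g+e+D\psi$ and numbers $\mu_j$ such that $y_p=1$ at the sources, $\norm{y_p}=1$ at the heavy pixels, and the gates $a_+$ and $a_-$ of block $j$ have the slacks $s_j\mu_j$ and $(1-s_j)\mu_j$. For block $j$, these are sixteen equations for $\mu_j$ and fifteen values of $\psi$. Their parameters are $s_j$, $\varrho$, the local values of $e$, and the values $\psi_1',\psi_2',\psi_3'$ of $\psi$ in the next column to the left. If $e$ and $\psi'$ vanish, zero is a solution.

    Let $\psi_1,\psi_2,\psi_3$ be the values in the first column of the block. Put $U:=2(\psi_2-\psi_1)$ and $W:=\psi_1$, and define $U'$ and $W'$ likewise from $\psi'$. The equation of the source says that $\psi_3$ equals the value of $e$ there. The others say that $-\iprod{g_p}{(D\psi)_p}$ equals the slack of $p$, up to a remainder $O(\norm{e_p}+\norm{(D\psi)_p}^2)$. Pairing $D\psi$ with the flow \eqref{eq:table} and summing by parts, we get for all $(S,w,m)$, up to these remainders,
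    \[
        \psi_3m+US+Ww-U'S'-W'w'=-\mu_j\bigl(s_ja_++(1-s_j)a_-\bigr).
    \]
    Comparing coefficients,
    \begin{equation}
        \label{eq:backward}
        \mu_j=-\psi_3+\tfrac12W',
        \qquad
        W=(1-2s_j)\mu_j,
        \qquad
        U=\mu_j+\tfrac\varrho4U'-\tfrac34W'.
    \end{equation}

    For the homogeneous linearised system, \eqref{eq:backward} is exact and gives $\mu_j=0$. Then $\psi=0$, because the components of $g_p$ have a non-zero sum, so that the equation at $p$ determines $\psi_p$ from its lower and left neighbours. The implicit function theorem therefore applies, uniformly over the compact set of $(s_j,\varrho)\in[0,1]\times[1,2]$. If $e$ and $\psi'$ are $O(k\eta)$, we obtain a solution of size $O(k\eta)$ that is continuous in the parameters. For this solution $\psi_3=-\eta_j+o(\eta)$, and \eqref{eq:backward} holds up to $O(\sqrt kR+k^2\eta^2)=o(\eta)$.

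    Suppose that $|W'|\le2\eta_{j+1}$ and $|U'|\le8\eta_{j+1}$, as is the case for $j=k$. Then
    \[
        \eta-o(\eta)\le\mu_j\le2\eta_j-\eta+o(\eta),
        \qquad |W|\le2\eta_j,
        \qquad |U|\le8\eta_j.
    \]
    By induction we can thus solve for $j=k,\ldots,1$, and (iii) holds. In column $1$ we solve the three equations $\norm{y_p}=1$ in the same way, from the bottom upwards. Altogether $\norm{y-g}_\infty\le Ck\eta$. In particular $|y_p|<1$ at the top pixels other than the sources.

    \emph{The primal variable.}
    Let the inputs emit the prescribed differences $h_{0,r}$. Let each inner pixel split its inflow so that $(v,h)_p$ is parallel to $y_p$. Let the top pixels emit nothing, except that each source chooses the least $m$ for which both gates of its block have a non-negative amplitude. By \eqref{eq:conservation}, this defines an image $x$, which is continuous in $s$.

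    Since $R=o(\eta)$ and $k\eta=o(\kappa)$, in column $1$ we have
    \begin{equation}
        \label{eq:column1}
        v_{1,r}=x^0_{0,r}+o(\eta)
        \quad\text{and}\quad
        h_{1,r}=(1+o(1))\kappa v_{1,r}
        \qquad(r\le3).
    \end{equation}
    Thus $S_1=(1+o(1))\kappa\eta$, $t_1=o(1)$, and $h_{1,3}<0$. Within a block, all flows are linear in $(S,w,m)$, with coefficients within $O(k\eta)$ of those in \eqref{eq:table}. If $|t_j|\le1$, it follows that $m=(1+|t_j|+O(k\eta))S_j$, that the heavy pixels have amplitudes at least $cS_j$, and that
    \[
        S_{j+1}=(\varrho/4+O(k\eta))S_j,
        \qquad
        t_{j+1}=(2|t_j|-1)/\varrho+O(k\eta)\in[-1,1].
    \]
    The mass that leaves in row $3$ is $O(k\eta S_j)$. Hence every source emits a positive amount. As $1\le\varrho^k\le3$, the number $S_j$ is comparable to $\kappa\eta4^{-j}$. This proves (ii), and (i) apart from the equalities at the gates.

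    \emph{Consistency.}
    Let $a_{j,\pm}(s)\ge0$ be the amplitudes of the gates of block $j$. At least one of them is zero. By Brouwer's theorem, the map that sends each $s_j$ to the projection of $s_j+a_{j,-}(s)-a_{j,+}(s)$ onto $[0,1]$ has a fixed point. There $a_{j,+}>0$ implies $s_j=0$, and $a_{j,-}>0$ implies $s_j=1$. So a gate with positive slack carries no mass, and (i) holds.

    If another image satisfies the equalities in (i), then its flow at each non-input $p$ is a non-negative multiple of $y_p$, and vanishes when $\norm{y_p}<1$. By (iii), it vanishes at one gate of each block. It is therefore generated by the rule above, which proves (iv).

    Finally, let $e=e^0$. The equations of column $1$ give $|\psi_{1,r}|\le|\psi_{1,r-1}|+C\kappa k\eta+Ck^2\eta^2$. As $y_{0,r}-g_{0,r}=-\psi_{1,r}$, this is the claimed bound at the inputs. Summing the flows along the top row and then down each column shows that $x=O(\kappa\eta)$ outside column $0$. This gives the bound on $\norm{x-x^0}$.
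\end{proof}

The edges that do not belong to heavy pixels form a forest. It consists of the path along the top row and the right column, and one path of two edges for each gate. Consequently
\begin{equation}
    \label{eq:forest}
    \norm{z}^2\le Ck^2\Bigl(\norm{K^*z}^2+\sum_{p\text{ heavy}}\norm{z_p}^2\Bigr)
    \quad(z\in Y).
\end{equation}
At a gate $(l,1)$, evaluating $K^*z$ at its right and upper neighbours gives the local version
\begin{equation}
    \label{eq:gate}
    \norm{z_{l,1}}\le C\bigl(|(K^*z)_{l-1,1}|+|(K^*z)_{l,2}|+\norm{z_{l-1,1}}+\norm{z_{l,2}}+\norm{z_{l+1,2}}\bigr),
\end{equation}
where the three pixels on the right are heavy. We write $\Pi_j$ for the projection of $Y$ onto the gates of the first $j$ blocks.

\begin{proposition}
    \label{prop:structure}
    For every $b\in\Data$, the dual solution $\hy(b)$ is unique, and $(\hx(b),\hy(b))$ is one of the pairs constructed in Lemma \ref{lemma:construction}. Moreover, with $\vartheta:=ck^{-15}4^{-k}$,
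    \begin{equation}
        \label{eq:growth}
        \gap_b(y)\ge\vartheta\norm{y-\hy}^2
        \quad\text{and}\quad
        \gap_b(y)\ge c\kappa\eta4^{-j}\norm{\Pi_j(y-\hy)}^2
        \qquad(y\in Y,\ 1\le j\le k).
    \end{equation}
\end{proposition}

\begin{proof}
    Apply the lemma to $e^0$ and $x^0$, and replace $y_p$ by $g_p$ at the inputs. The resulting pair satisfies all the optimality conditions for the data $x+K^*y$, which is within $C\kappa k\eta=o(R)$ of $b^0$. By non-expansivity,
    \[
        \norm{\hx(b)-x^0}\le3R
        \quad\text{and}\quad
        \norm{\pi(b)-K^*(g+e^0)}\le3R.
    \]
    The latter difference has zero sum. Routing it along a spanning tree, we write $\pi(b)=K^*(g+e)$ with $\norm{e-e^0}_\infty\le C\sqrt kR$. Let now $(x,y)$ be given by the lemma for this $e$ and the values of $\hx$ on column $0$. The function
    \[
        \xi\mapsto\TV(\xi)-\iprod{\pi(b)}{\xi}=\sum_p\bigl(\norm{(K\xi)_p}-\iprod{y_p}{(K\xi)_p}\bigr)
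    \]
    is minimised by $\hx$. The terms of the inputs are the same for $\hx$ and $x$. The other terms are non-negative, and vanish for $x$. So they vanish for $\hx$, and $\hx=x$ by (iv). By (ii), any dual solution agrees with $y$ at the heavy pixels. By \eqref{eq:forest}, it equals $y$.

    For arbitrary $y\in B$,
    \begin{equation}
        \label{eq:gap}
        \gap_b(y)=\tfrac12\norm{K^*(y-\hy)}^2+\iprod{K\hx}{\hy-y}
        \ge\tfrac12\norm{K^*(y-\hy)}^2+\tfrac12\sum_p\norm{(K\hx)_p}\norm{y_p-\hy_p}^2.
    \end{equation}
    Now \eqref{eq:growth} follows from (ii), \eqref{eq:forest}, and \eqref{eq:gate}. Outside $B$ the gap is infinite.
\end{proof}

\subsection{Sensitivity to one pixel}

We can now verify the oscillation criterion. The feedback from the solution to the coefficients is controlled by monotonicity alone. This works because the masses decay like $4^{-j}$, the inverse square of the expansion $2^j$.

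\begin{lemma}
    \label{lemma:sensitivity}
    Let $d$ be the coordinate vector of the pixel $(0,1)$, and $1\le j\le k$. Then the conditions of Lemma \ref{lemma:criterion} hold for \eqref{eq:b0} with
    \[
        \Pi=\Pi_j,\qquad \epsilon=\eta/13,\qquad A=C\kappa k\eta,\qquad \ell=C2^{-j},
    \]
    and an absolute constant $C_0$.
\end{lemma}

\begin{proof}
    We have $\iprod{d}{\pi(b)}=\hy^v_{1,1}+\hy_{0,1}=\hy^v_{1,1}-1$. The unit vector $\hy_{1,1}$ has the second component $-\kappa+O(k\eta)$. Its first component therefore varies by $O(\kappa k\eta)$ over $\Data$. This is (A).

    For (B), let $b'=b+\lambda d$ and $\norm{\Pi_j\Delta\hy}\le3\epsilon<\eta/4$. We have
    \[
        \sum_p\iprod{\Delta\hy_p}{(K\Delta\hx)_p}=\iprod{\Delta\pi}{\Delta\hx}\le\lambda^2.
    \]
    Every term is non-negative, and at a heavy pixel it is at least $\frac12\norm{(K\hx)_p}\norm{\Delta\hy_p}^2$. Using Lemma \ref{lemma:construction}\,(ii), and \eqref{eq:gate} with $\norm{\Delta\pi}\le\lambda$ for the gates, we obtain
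    \begin{equation}
        \label{eq:feedback}
        \norm{\Delta\hy_p}\le\frac{C\lambda}{\sqrt\eta}\ \text{ for inner $p$ in column }1,
        \qquad
        \norm{\Delta\hy_p}\le\frac{C2^i\lambda}{\sqrt{\kappa\eta}}\ \text{ in block }i.
    \end{equation}

    In each block $i\le j$, one gate has slack at least $\eta/4$ for $b$, and hence positive slack for $b'$. It carries no mass in either solution. Solving this one equation for $m$, we get $t_{i+1}=\Phi_i(t_i;\hy)$ with the same smooth function $\Phi_i$ for both sets of data. It depends on $\hy$ only through block $i$, and $\Phi_i(t;g)=(\pm2t-1)/\varrho$. For $|t|\le1$ and $\norm{y-g}_\infty\le Ck\eta$, we thus have $|\partial_t\Phi_i|\ge2-4/k$ and $\norm{\partial_y\Phi_i}\le C$. By \eqref{eq:feedback},
    \[
        |\Delta t_{i+1}|\ge(2-4/k)|\Delta t_i|-C2^i\lambda/\sqrt{\kappa\eta}.
    \]
    Since $|\Delta t_{j+1}|\le2$ and $(2-4/k)^{-i}\le C2^{-i}$ for $i\le k$, it follows that
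    \begin{equation}
        \label{eq:t-upper}
        \eta|\Delta t_1|\le C2^{-j}+Ck\sqrt{\eta/\kappa}\,\lambda=C2^{-j}+o(\lambda).
    \end{equation}

    On the other hand, with $\theta_r:=\hy^h_{1,r}/\hy^v_{1,r}=(1+o(1))\kappa$,
    \[
        t_1=2+2\,\frac{h_{1,1}}{h_{1,2}}=2+2\,\frac{v_{1,1}}{v_{1,2}}\cdot\frac{\theta_1}{\theta_2}.
    \]
    By \eqref{eq:column1}, both $-v_{1,1}$ and $v_{1,2}$ are $(2+o(1))\eta$. From $\Delta\hx=\lambda d-\Delta\pi$ we get $\Delta v_{1,1}=\lambda+O(\norm{\Delta\pi})$ and $\Delta v_{1,2}=O(\norm{\Delta\pi})$. By \eqref{eq:feedback}, the ratio $\theta_1/\theta_2$ changes by at most $C\lambda/(\kappa\sqrt\eta)$. As $\sqrt\eta/\kappa=k^{-1/2}$, we conclude that
    \[
        \eta|\Delta t_1|\ge c\lambda-C\norm{\Delta\pi}-o(\lambda).
    \]
    Together with \eqref{eq:t-upper}, this is (B).
\end{proof}

\section{Rates and regularity under noise}
\label{sec:rates}

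From now on, $b=b^0+\delta\zeta$, where $b^0$ is the image \eqref{eq:b0} of $20k+8$ pixels, $\delta=k^{-11}$, and $\zeta$ has independent standard Gaussian entries. By Markov's inequality, $b\in\Data$ with probability at least $1-C/k$. The events below are understood to include $b\in\Data$.

\subsection{The lower bound}

\begin{theorem}
    \label{thm:main}
    Let $\Alg:X\to Y$ be $L$-Lipschitz, with $1\le L\le k^{-12}2^k$. Then, with probability at least $1-C/k$,
    \begin{equation}
        \label{eq:main}
        \norm{\Alg(b)-\hy(b)}\ge ck^{-9}
        \quad\text{and}\quad
        \gap_b(\Alg(b))\ge\frac{c}{k^{55}L^2}.
    \end{equation}
    Moreover, given any family of at most $2^{k/2}$ maps, each $2^{k/3}$-Lipschitz, with probability at least $1-C/k$ the first inequality holds for all of them simultaneously.
\end{theorem}

\begin{proof}
    We use Lemmas \ref{lemma:criterion} and \ref{lemma:sensitivity} with $T=2R$. Conditionally on the other pixels, $b_{0,1}$ has a density bounded by $1/\delta$. Hence $\mathbb P[b\in E]\le C\kappa k\eta/\delta=C/k$, and
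    \begin{equation}
        \label{eq:probability}
        \mathbb P\bigl[b\in\Data\setminus E,\ \norm{\Pi_j(\Alg(b)-\hy(b))}\le\eta/13\bigr]\le Ck^{11}L2^{-j}.
    \end{equation}
    Take $j:=\lceil\log_2(k^{12}L)\rceil\le k$. With probability at least $1-C/k$, we then have $b\in\Data$ and $\norm{\Pi_j(\Alg(b)-\hy(b))}>\eta/13$. This is the first inequality of \eqref{eq:main}. By \eqref{eq:growth}, the gap is then at least $c\kappa\eta^34^{-j}\ge ck^{-55}L^{-2}$.

    The set $E$ does not depend on $\Alg$. The last claim therefore follows by summing \eqref{eq:probability}, with $j=k$, over the family.
\end{proof}

\subsection{Primal-dual methods}

We first observe that the local theory does apply to these images.

\begin{proposition}
    \label{prop:linear}
    For every $b\in\Data$ there is $\Lambda$ such that $\norm{u-\hu}\le\Lambda\dist(0,H_b(u))$ for all $u$. Consequently the basic PDPS converges linearly from any initial iterate.
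\end{proposition}

\begin{proof}
    For $w=(w_x,w_y)\in H_b(u)$ we have
    \begin{equation}
        \label{eq:partial-mono}
        \iprod{w}{u-\hu}\ge\norm{x-\hx}^2+\iprod{K\hx}{\hy-y}\ge\norm{x-\hx}^2,
    \end{equation}
    as well as $K^*(y-\hy)=w_x-(x-\hx)$. By \eqref{eq:growth} and \eqref{eq:gap},
    \[
        \vartheta\norm{u-\hu}^2\le\norm{x-\hx}^2+\gap_b(y)\le2\iprod{w}{u-\hu}+\norm{w}^2.
    \]
    This gives the error bound. Applied to $w=M(u^i-u^{i+1})$, it turns the standard inequality $\norm{u^{i+1}-\hu}_M^2+\norm{u^{i+1}-u^i}_M^2\le\norm{u^i-\hu}_M^2$ into a contraction.
\end{proof}

The linear rate is, however, invisible for exponentially long.

\begin{corollary}
    \label{cor:pdps}
    For the methods of Lemma \ref{lemma:lipschitz}\,(i), in particular for the basic PDPS and the ADMM, and for each $1\le N\le ck^{-24}4^k$,
    \[
        \mathbb P\bigl[\gap_b(y^N)\ge ck^{-55}N^{-1}\bigr]\ge1-C/k.
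    \]
    For the accelerated PDPS, and each $1\le N\le ck^{-12}2^k$,
    \[
        \mathbb P\bigl[\gap_b(y^N)\ge ck^{-55}N^{-2}\bigr]\ge1-C/k.
    \]
    The same bounds hold for ergodic averages. For each of these methods, with probability at least $1-C/k$, none of the first $c2^{k/3}$ iterates has a gap below $5^{-k}$. In particular, no bound of the form \eqref{eq:hope} holds.
\end{corollary}

\begin{proof}
    Combine Theorem \ref{thm:main} with Lemma \ref{lemma:lipschitz}. For the last part, use the simultaneous statement of the theorem together with \eqref{eq:growth}.
\end{proof}

\begin{remark}[Sharpness]
    For images with $O(k)$ pixels and bounded values, and $u^0=0$, the ergodic gaps of the basic and the accelerated PDPS are $O(k/N)$ and $O(k/N^2)$ \cite{cp11,cp16}. Take $k$ to be a sufficiently large multiple of $\log\varepsilon^{-1}$. We see that the ergodic complexities $\varepsilon^{-1}$ and $\varepsilon^{-1/2}$ are exact up to powers of $\log\varepsilon^{-1}$, already on images of $O(\log\varepsilon^{-1})$ pixels with noise of level $(\log\varepsilon^{-1})^{-O(1)}$.
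\end{remark}

\begin{remark}[The denoised image]
    The delay also affects the primal variable. As $\norm{\hx}\le1$, the identity in \eqref{eq:gap} gives $\norm{K^*(y-\hy)}\ge\min\{1,\frac23\gap_b(y)\}$ for $y\in B$. For the PDPS, the lower bounds of Corollary \ref{cor:pdps} thus also hold for the error of the image $b-K^*y^N$. For the basic method they hold for $\norm{x^N-\hx}+\norm{x^{N+1}-\hx}$ as well, because $K^*(y^N-\hy)=\hx-x^{N+1}-\tau_0^{-1}(x^{N+1}-x^N)$.
\end{remark}

\section{Partial subregularity under noise}
\label{sec:partial}

One may still hope that the irregularity is confined to the dual variable. For a unique solution, partial subregularity on the primal subspace in the sense of \cite{valkonen} is the case $\alpha=1$ of
\begin{equation}
    \label{eq:psr}
    \tag{PSR$_\alpha$}
    \norm{x-\hx}\le\Lambda\dist(0,H_b(u))^\alpha\quad(u\in\mathcal U).
\end{equation}
We take for $\mathcal U$ the unit ball around $\hu$. The partial strong monotonicity \eqref{eq:partial-mono} gives \eqref{eq:psr} with $\alpha=1/2$ and $\Lambda=1$, whatever the data. Nothing more is true with polynomial constants. The reason is a symmetry: the response of $x$ to a dual residual is the transpose, up to sign, of the response of $y$ to the data.

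\begin{theorem}
    \label{thm:partial}
    With probability at least $ck^{-17}$, there exist $\widetilde u=(\widetilde x,\widetilde y)$ and $q\in Y$ with
    \[
        (0,q)\in H_b(\widetilde u),
        \qquad
        \norm{q}\le4^{-k},
        \qquad
        \norm{\widetilde u-\hu}\le k^{-9},
        \qquad
        \norm{\widetilde x-\hx}\ge ck^{-33}2^{-k}.
    \]
    On this event, \eqref{eq:psr} with $\alpha>1/2$ requires $\Lambda\ge ck^{-33}2^{(2\alpha-1)k}$. In particular, the best $\Lambda$ has exponentially large expectation.
\end{theorem}

\begin{proof}
    Let
    \[
        V(b,q):=\max_{y\in B}~\iprod{q}{y}-\tfrac12\norm{K^*y-b}^2.
    \]
    For a maximiser $y(b,q)$, the image $x(b,q):=b-K^*y(b,q)$ is unique and equals $-\nabla_bV(b,q)$. Moreover $(0,q)\in H_b(x(b,q),y(b,q))$. For $b\in\Data$, \eqref{eq:growth} gives
    \begin{equation}
        \label{eq:v}
        0\le V(b,q)-V(b,0)-\iprod{q}{\hy(b)}\le\norm{q}^2/(4\vartheta).
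    \end{equation}
    Since $\gap_b(y(b,q))\le\iprod{q}{y(b,q)-\hy}$, we also get from \eqref{eq:growth} and \eqref{eq:gap} that
    \begin{equation}
        \label{eq:xq}
        \norm{y(b,q)-\hy(b)}\le\norm{q}/\vartheta
        \quad\text{and}\quad
        \norm{x(b,q)-\hx(b)}^2\le2\norm{q}^2/\vartheta.
    \end{equation}

    Take $d$, $\epsilon$, $A$, and $\ell$ from Lemma \ref{lemma:sensitivity} with $j=k$. Fix the noise in all pixels except $(0,1)$. With probability at least $1/2$, the segment $|b_{0,1}-b^0_{0,1}|\le\delta$ then lies in $\Data$. Divide it into intervals of length $\lambda:=2\ell$, discarding a remainder. If the endpoints of an interval satisfy $\norm{\Delta\hy}\le3\epsilon$, then (B) gives $\lambda\le2C_0\norm{\Delta\pi}$. By firm non-expansivity, $\iprod{d}{\pi}$ then increases over the interval by at least $\lambda/(4C_0^2)$. By (A), such intervals have total length at most $C\delta/k$.

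    Consider any other interval $[b,b']$. Let $q$ have the direction of $\hy(b')-\hy(b)$, and the length $2\vartheta\epsilon\le4^{-k}$. By \eqref{eq:v},
    \[
        \int_0^\lambda\norm{x(b+sd,q)-\hx(b+sd)}\,ds
        \ge V(b',q)-V(b',0)-V(b,q)+V(b,0)
        \ge6\vartheta\epsilon^2-\vartheta\epsilon^2.
    \]
    So the mean of the integrand is at least $ck^{-33}2^{-k}$. By \eqref{eq:xq}, its maximum is at most $Ck^{-16}2^{-k}$. It is therefore at least half of its mean on a fraction $ck^{-17}$ of the interval. At those points we take $\widetilde u:=(x(\cdot,q),y(\cdot,q))$, which by \eqref{eq:xq} is within $k^{-9}$ of the solution. Since the density of $b_{0,1}$ is at least $c/\delta$ on the segment, the claim follows.
\end{proof}

For the basic PDPS, \eqref{eq:partial-mono} gives $\frac1N\sum_{i=1}^N\norm{x^i-\hx}^2\le\norm{u^0-\hu}_M^2/(2N)$. Noise does not improve the exponent of this partial rate either, if the bound is to be uniform over initial iterates.

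\begin{corollary}
    On the event of Theorem \ref{thm:partial}, the basic PDPS started from $\widetilde u$ satisfies
    \[
        \frac1N\sum_{i=1}^N\norm{x^i-\hx}^2\ge\frac{c}{k^{132}N}
        \quad\text{for}\quad N=\lfloor ck^{-66}4^k\rfloor.
    \]
\end{corollary}

\begin{proof}
    By \eqref{eq:pp} and $(0,q)\in H_b(\widetilde u)$,
    \[
        \norm{u^{i+1}-\widetilde u}_M^2+2\norm{x^{i+1}-\widetilde x}^2
        \le\norm{u^i-\widetilde u}_M^2+2\norm{q}\norm{u^{i+1}-\widetilde u}.
    \]
    Hence $\norm{u^i-\widetilde u}\le Ci\norm{q}$. Summing, $\frac1N\sum_{i=1}^N\norm{x^i-\widetilde x}^2\le CN16^{-k}$. For the stated $N$, this is at most $\frac14\norm{\widetilde x-\hx}^2$. We conclude by the triangle inequality.
\end{proof}

\section{Conclusions}

For isotropic total variation denoising, noise in the image does not turn local linear convergence into a polynomial complexity bound. It does not even improve the worst-case exponents of the PDPS. Of the two partial notions of \cite{valkonen}, strong submonotonicity in the primal variable holds with an absolute constant, whereas subregularity can hold only with an exponential one.

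Our results have limits. The test images are thin strips, the noise level is a high inverse power of their size, and the powers of $k$ in the estimates make them purely asymptotic. We do not claim that typical photographs behave in this way. For a prescribed initial iterate, our bounds are sharp for the gap, but do not match the upper bounds for the primal error. Finally, the proof only uses Lipschitz dependence on the data, and does not cover methods that lack it. Interior point methods are one such class, and line searches or adaptive restarts may provide others. Theorem \ref{thm:main} shows that any method achieving \eqref{eq:hope} for the gap has to be exponentially sensitive to its input. It would be interesting to know whether a simple adaptive preconditioner in \eqref{eq:pp} can supply this sensitivity.

\end{document}
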